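Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# ON THE COST OF DETERMINISTIC SECOND-ORDER SMOOTHING OF A CONVEX SET GIVEN BY AN ORACLE

**Abstract.** A convex body in $R^n$ is accessible through ray intersections, supporting functionals and similar operations. We seek a convex function that is uniformly close to its Minkowski functional and whose Hessian has a polynomial Lipschitz constant. We prove that deterministic evaluation of any such function, to a sufficiently small inverse polynomial error, takes $\exp(n/\ln^{O(1)}n)$ operations in the worst case. The exponent is optimal up to the logarithmic factor. The same bound holds for every self-concordant barrier with polynomial parameter. With random choices, both tasks have polynomial cost.

Let $X\subset R^n$ be a compact convex set with $0$ in its interior, and put
$$\varphi_X(z)=1-\inf\{\lambda>0: z\in\lambda X\}.$$
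Kaplan $^{(1)}$ observed that the single concave constraint $\varphi_X\ge0$ can replace any description of $X$, since its value and gradient are found by intersecting a ray with the boundary. This makes the method of centers and penalty methods available however $X$ is specified.

The polynomial-time forms of these methods $^{(2)}$ use Newton steps. They need a function that is concave and also has a slowly varying Hessian. We ask whether such a function can likewise be obtained without a description of $X$. For deterministic procedures the answer is negative: a nearly exponential number of operations is needed, whichever function is chosen (Theorems 1 and 2).

All our bodies contain the ball $|z|\le0.9$ and lie in the ball $|z|\le1.1$. A *call* is any one of the following exact operations:

- testing whether a point belongs to $X$;
- finding the point where a ray from an interior point leaves $X$, together with a unit supporting functional there;
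- maximizing a nonzero linear function on $X$;
- projecting a point onto $X$.

A *procedure* receives a point $z$, makes calls adaptively, and prints a number. Its rules are deterministic and Borel, and its other computations are unrestricted. It *evaluates* a family of functions $F_X$ with error $\varepsilon$ if the printed number is within $\varepsilon$ of $F_X(z)$ for every such $X$. The function $F_X$ must depend on $X$ alone. Preprocessing is allowed, provided its calls are counted.

The idea of the proof is as follows. Two runs, at nearby points and on different bodies, can be regarded as runs on one body if their calls are far enough apart. Their outputs must then be close. This lets us move the boundary much farther than the output moves. Calls that are not far apart are dealt with first, at a smaller scale. We show that these calls must travel together with the evaluation point. At the smallest scale, continuity of the Hessian makes such calls ineffective.

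We fix two sets of conventions.

1) *Scales.* Let $n$ be large and $n\le M\le\exp(n^{1/100})$. Let $w$ be the least odd integer with $w\ge\ln M$. The letters $C,c$ denote positive absolute constants, and $o(1)$ tends to zero as $n\to\infty$, uniformly in $M$. Put
$$\beta=n/w^{95},\qquad L=w^{44}\beta,\qquad k=w^7,\qquad N=e^{\beta/2},\qquad \ell_j=w^{-11-13j}.$$
Note that $\beta\ge w^5/2$. Let $J$ be the first index with $\ell_J\le1/(Mw)$. Then $1\le J=O(w/\ln w)$ and $\ell_J\ge M^{-2}$. At *level* $j$ we write $\ell=\ell_j$ and
$$r=w\ell,\qquad a=r^2/100,\qquad S^2=k\ell^2/3,\qquad T=kr,\qquad R=wT.$$
The same quantities at level $j+1$ carry a prime, and those at level $0$ carry the index $0$.

2) *Gaussian notation.* Let $\xi$ be a standard Gaussian vector. We use the Poincaré inequality for $\xi$ and two forms of concentration $^{(3)}$. A 1-Lipschitz function of $\xi$ differs from its mean by more than $s$ with probability at most $2e^{-s^2/2}$. The probabilities of two sets at distance $s$ have product at most $e^{-s^2/4}$.

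A *window* of radius $R$ is the law of $x_0+R\xi/\sqrt n$. It is the reversible stationary law of the Ornstein–Uhlenbeck process
$$Y_t=x_0+\rho_t(Y_0-x_0)+\sigma_t\xi,\qquad \rho_t=e^{-t/2R^2},\qquad \sigma_t^2=R^2(1-\rho_t^2)/n,$$
whose semigroup we denote by $P_t$. In the stationary regime put
$$v(t)=\mathbf E|Y_t-Y_0|^2=2R^2(1-\rho_t).$$
For $t\le R^2$, both $n\sigma_t^2$ and $v(t)$ lie between $t/2$ and $t$. A *jump* is a stationary pair $(x,x')=(Y_0,Y_t)$ with $t$ uniform on $[\ell^2,2\ell^2]$.

Fix a unit vector $e$. Let $\mathcal U$ be the class of differentiable functions $u$ that vanish for $|z-e|\ge1/2$ and satisfy $\operatorname{Lip}\nabla u\le1/2$. Then $|u|\le1/16$, and
$$X_u=\{z: |z|^2/2+u(z)\le1/2\}$$
is a strictly convex body between the balls of radii $\sqrt{7/8}$ and $\sqrt{9/8}$. The *jet* of $u$ at a point is its value and gradient there. The answer to any call on $X_u$ is determined by the jets of $u$ at two points at most, namely the point submitted and the point returned.

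We use the following extension theorem of Wells $^{(4)}$; see $^{(5)}$, Theorem 3.4. Suppose jets $(u(q),p(q))$ are prescribed on any subset of a Euclidean space, and for all pairs of its points
$$|u(q')-u(q)-(p(q),q'-q)|\le K|q-q'|^2,\qquad |p(q)-p(q')|\le K|q-q'|. \tag{1}$$
Then they are the jets of a function on the whole space with $\operatorname{Lip}\nabla u\le7K$. Indeed, the condition required in $^{(5)}$ for the constant $K_1$ is
$$u(q')-u(q)\le\tfrac12(p(q)+p(q'),q'-q)+\tfrac{K_1}4|q-q'|^2-\tfrac1{4K_1}|p(q)-p(q')|^2,$$
and (1) implies it with $K_1=7K$.

**Lemma 1.** *Let $u,v\in\mathcal U$ have gradients with Lipschitz constant $1/50$. Let $Q,Q'$ be finite sets, and put $D=u-v$. Suppose that for all $q\in Q$ and $q'\in Q'$*
$$|D(q')|\le|q-q'|^2/50,\qquad |\nabla D(q')|\le|q-q'|/50. \tag{2}$$
*Then some $\tilde u\in\mathcal U$ has the jets of $u$ on $Q$ and the jets of $v$ on $Q'$.*

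*Proof.* Prescribe these jets, together with zero jets for $|z-e|\ge1/2$. They satisfy (1) with $K=3/50$, and $7K<1/2$. ∎

A *list* is a Borel map assigning to each $x\in R^n$ a set $Q(x)$ of at most $N$ points. For two lists $Q,Q'$ and a stationary pair $(Y_0,Y_t)$, an *$\eta$-lag of range $d$* is a pair $q\in Q(Y_0)$, $q'\in Q'(Y_t)$ such that
$$|q-q'|\le d,\qquad (q'-q,\,Y_t-Y_0)<(1-\eta)v(t).$$
A list $Q^*$ is *$(\eta,\Lambda)$-rigid* in a window if, with $t$ uniform on $[S^2,15S^2]$, the lists $Q^*,Q^*$ have an $\eta$-lag of range $5T$ with probability at most $e^{-\Lambda}$.

Fix a smooth function $\theta:R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. For functions of $(x,q)$, the symbol $\nabla$ refers to $q$, and $P_t$ acts on $x$.

**Lemma 2.** *Fix a level and a window of radius $R$. Let $Q^*$ be $(\eta,\Lambda)$-rigid, where $0\le\eta\le1/4$ and $70L\le\Lambda\le wL$. Then there is a function $h(x,q)\in[0,1]$ with the following properties.*

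(a) *$|\nabla h|\le C/T$ and $\operatorname{Lip}\nabla h\le C/T^2$.*

(b) *Let $0<t\le S^2$, and put $h_1=h$, $h_2=2h-P_th$. For all $x,q$ and $i=1,2$, given $Y_0=x$, with probability at least $1-4e^{-\beta}$*
$$|h_i(Y_t,q)-h(x,q)|\le C\Big(\frac{\sqrt t}{w^{22}S}+\frac{t^i}{S^{2i}}\Big),\qquad |\nabla h_i(Y_t,q)-\nabla h(x,q)|\le\frac{C\sqrt t}{ST}.$$

(c) *Let $Q,Q'$ be lists with $h(x,\cdot)\ge1/4$ on $Q(x)\cup Q'(x)$ for all $x$. Let $t\le S^2$ and $v(t)\ge w^{-26}\ell^2/2$. Then an $(\eta+C_0/w)$-lag of range $T$ has probability at most $e^{-\Lambda+69L}$, where $C_0$ is absolute.*

(d) *Let $Q$ be any list and $(x,x')$ a jump. With probability at least $1-2kNe^{-\beta}$, every $q\in Q(x)$ with $\operatorname{dist}(q,Q^*(x'))<r$ has $h(x,q)\ge0.9$.*

*Proof.* With $s$ uniform on $[S^2,5S^2]$, put
$$W(y,b)=\mathbf P\big(\operatorname{dist}(b,Q^*(Y_s))<T\mid Y_0=y\big),$$
$$\Gamma=\{W>e^{-L/10}\},\qquad \lambda=2S\sqrt{L/n}.$$
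Let $\Gamma^+$ consist of the pairs $(y,b)$ such that $(y_0,b)\in\Gamma$ for some $y_0$ with $|y-y_0|\le\lambda$.

Work in the coordinates $(y/\lambda,q/T)$. Prescribe the jet $(1,0)$ on $\Gamma^+$ and the jet $(0,0)$ at distance at least $1$ from $\Gamma^+$. Extend these jets and compose with $\theta$. The result $\chi(y,q)\in[0,1]$ has, in these coordinates, a gradient bounded by $C$ and Lipschitz with constant $C$. Define\*
$$h=\mathbf E\,P_{s_0}\chi,$$
where $s_0$ has the symmetric triangular density on $[S^2,2S^2]$. Property (a) is immediate.

We prove (b). We have $P_th_i-h=-(I-P_t)^ih$. The right side is an integral of $P_s\chi$ against the $i$-th difference of the triangular density, whose $L^1$ norm is at most $C(t/S^2)^i$. This bounds the deviations of the means, for both the value and the gradient.

It remains to bound the fluctuations. The function $h_i(\cdot,q)$ has Lipschitz constant $C/\lambda$. With probability at least $1-2e^{-\beta}$, its fluctuation is therefore at most
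$$C\sqrt\beta\,\sigma_t/\lambda\le Cw^{-22}\sqrt t/S.$$

Now let $V=\nabla h_i(\cdot,q)$. The Jacobian of $P_s\nabla\chi$ in $x$ is $(\rho_s/\sigma_s)\mathbf E[\nabla\chi(Y_s,q)\xi^{\mathsf T}]$. By Bessel's inequality, its Frobenius norm is at most $C\sqrt n/(ST)$ for $s\ge S^2$. The Poincaré inequality then gives
$$\mathbf E|V(Y_t)-\mathbf EV(Y_t)|\le C\sqrt t/(ST).$$
Moreover, $V$ has Lipschitz constant $C/(\lambda T)$. Concentration of $|V(Y_t)-\mathbf EV(Y_t)|$ adds at most $C\sqrt\beta\sigma_t/(\lambda T)\le C\sqrt t/(ST)$. This proves (b).

We next prove (d). Put $A_0=Q$ and $B_0=Q^*$, and define successively
$$A_{i+1}(x)=\{q\in A_i(x):\mathbf P(\operatorname{dist}(q,B_i(x'))<r\mid x)\ge e^{-\beta}\}.$$
Define $B_{i+1}$ in the same way, with $A$ and $B$ interchanged. For each $i$, the probability that a point of $A_i(x)\setminus A_{i+1}(x)$ is at distance less than $r$ from $B_i(x')$ is at most $Ne^{-\beta}$. By reversibility, the same bound holds for $B_i(x')\setminus B_{i+1}(x')$ and $A_i(x)$. Outside an event of probability $2kNe^{-\beta}$, every point $q$ in (d) therefore belongs to $A_k(x)$.

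Take $q\in A_k(x)$ and make $k$ successive jumps from $x$. Since $k$ is odd, with probability at least $e^{-k\beta}$ the list $Q^*$ at the endpoint has a point at distance less than $kr=T$ from $q$. The total time lies in $[3S^2,6S^2]$ and has density at most $\ell^{-2}$. Hence, for every $s_0\in[S^2,2S^2]$ and $Y_0=x$,
$$\mathbf E\,W(Y_{s_0},q)\ge e^{-k\beta}/(2k)\ge2e^{-L/10}.$$
Thus $(Y_{s_0},q)\in\Gamma$ with probability at least $e^{-L/10}$. Since $\lambda^2/\sigma_{s_0}^2\ge2L$, concentration gives $(Y_{s_0},q)\in\Gamma^+$ with probability at least $1-e^{-2L/5}$. So $h(x,q)\ge0.9$.

For (c), we first show that $h(x,q)\ge1/4$ implies
$$\mathbf P\big(\operatorname{dist}(q,Q^*(Y_{s_0+s}))\le2T\mid Y_0=x\big)\ge e^{-34L}, \tag{3}$$
where $s_0$ and $s$ are independent and distributed as above. If $\chi(y,q)>0$, there is $(y_0,b)\in\Gamma$ with $|y-y_0|\le2\lambda$ and $|q-b|\le T$. The Cauchy–Schwarz inequality for two shifted Gaussian laws gives
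$$W(y,b)\ge W(y_0,b)^2\exp(-4\lambda^2\cdot2n/S^2)\ge e^{-33L}.$$
Since $\chi(Y_{s_0},q)>0$ with probability at least $1/4$, we obtain (3).

Now let $(x,x')=(Y_0,Y_t)$ and $v=v(t)$, and move the center of the window to $0$. Run the process from $x$ and from $x'$, independently, for times $t_1,t_2$ distributed as $s_0+s$. Call the endpoints $z_1,z_2$. By reversibility, $z_1,x,x',z_2$ is a stationary chain. Its total time $t_*=t_1+t+t_2$ lies in $[S^2,15S^2]$ and has density at most $1/(4S^2)$.

If there is a lag $q,q'$, then by (3), with conditional probability at least $e^{-68L}$, there are points $b_i\in Q^*(z_i)$ such that
$$|q-b_1|\le2T,\qquad |q'-b_2|\le2T. \tag{4}$$
It therefore suffices to show that a lag together with (4) has probability at most $Ce^{-\Lambda}$.

Fix the times. Conditionally on any one of the pairs $(z_1,x)$, $(x',z_2)$, $(z_1,z_2)$, the vector $x'-x$ is Gaussian with covariance at most $(v/n)I$. Its respective means are
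$$-\frac{v}{2R^2}\,x,\qquad \frac{v}{2R^2}\,x',\qquad \frac{v(\rho_{t_1}+\rho_{t_2})}{2v(t_*)}(z_2-z_1)+\alpha(z_1+z_2),$$
where $|\alpha|\le v/R^2$. The last formula is the regression on the independent vectors $z_2-z_1$ and $z_1+z_2$.

Under these three conditionings, respectively, each of the vectors $b_1-q$, $q'-b_2$, $b_2-b_1$ belongs to a fixed set of at most $N^2=e^\beta$ vectors of length at most $5T$. Outside an event of probability $Ce^{-\Lambda}$, the following statements therefore hold:

- the four points of the chain have norm at most $2R$;
- the scalar product of each of these vectors with $x'-x$ is within $CT\sqrt{v\Lambda/n}$ of its conditional mean;
- $(b_2-b_1,z_2-z_1)\ge(1-\eta)v(t_*)$, by rigidity after averaging over the times.

Adding the three scalar products gives
$$(q'-q,x'-x)\ge v\Big(1-\eta-\frac{CS^2}{R^2}-\frac{CT}{R}-\frac{CT}{\sqrt v}\sqrt{\frac\Lambda n}\Big).$$
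Here $S\le T=R/w$, $T/\sqrt v\le Cw^{21}$ and $\Lambda/n\le w^{-50}$. The right side is thus at least $v(1-\eta-C_0/w)$, and there is no lag. ∎

\* The set $\Gamma$ is open, and the extension in $^{(5)}$ is given by an explicit formula, so $h$ depends measurably on any parameters. All exceptional events below are defined through lists and these functions only.

Let $U=\{|x-e|\le1/20\}$. A family of $C^2$ functions $g_u$ on $U$, indexed by $u\in\mathcal U$, is called *local* if it satisfies two conditions:

- $\|\nabla^2g_u\|\le4$, and $\nabla^2g_u$ has Lipschitz constant $16M$ in operator norm.
- There are sets $Q(x,u)$ of at most $N$ points, Borel in $(x,u)$, with the following property. If $\tilde u\in\mathcal U$ has the jets of $u$ on $Q(x,u)$, then the values, gradients and Hessians of $g_{\tilde u}$ and $g_u$ at $x$ differ by at most $M^{-6}$.

For $x\notin U$ we put $Q(x,u)=\emptyset$.

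**Lemma 3.** *For every local family there are $x\in U$ and $u\in\mathcal U$ such that*
$$|x|=1+o(1),\qquad (1+a_0/2)\,x/|x|\in X_u,\qquad |g_u(x)-g_0(x)|=o(a_0).$$

*Proof.* Put $\eta_j=(1+C_0j)/w$ and $\Lambda_j=(w-70j)L$. For $j\le J$ we have $\eta_j=o(1)$ and $\Lambda_j\ge wL/2$. We prove the following assertion by descending induction on $j=J-1,\dots,0$.

*Take any window of level $j$, and let $h$ be given by Lemma 2 for an $(\eta_j,\Lambda_j)$-rigid list. Let $f,\omega\in\mathcal U$ satisfy*
$$\operatorname{Lip}\nabla f\le j/w^2,\qquad |\omega|\le a,\qquad |\nabla\omega|\le a/T,\qquad \operatorname{Lip}\nabla\omega\le a/T^2.$$
*Put $\psi_x=\omega\,\theta(h(x,\cdot))$, and draw $x$ from the window. Outside an event of probability at most $p_j=w^{31(J-j)}e^{-\beta/3}$, the condition $|x-e|\le1/40$ implies*
$$|g_{f+\psi_x}(x)-g_f(x)|\le\kappa_ja,\qquad \kappa_j=C_1\big(1/w+(J-j)/w^2\big), \tag{5}$$
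*where $C_1$ is absolute.*

*Passing to a smaller window.* Choose $\tau\le2R'^2$ so that $R^2(1-\rho_\tau^2)=R'^2$. Let $(y,x)$ be a stationary pair with time gap $\tau$. Given $y$, the law of $x$ is a window of radius $R'$. Let $(x,x')$ be a jump of level $j+1$ in this smaller window.

Then $(y,x')$ has the same law as $(y,x)$. Also, after averaging over $y$, a stationary pair of the smaller window is a stationary pair of the larger one, with the same mean square displacement and no greater time gap. This follows by comparing covariances.

*Dividing the perturbation.* Let $m=w^{26}$ if $j<J-1$, so that $a/m=a'$. Let $m=10w^{28}$ if $j=J-1$, so that $a/m=\ell'^2/1000$. Put
$$\bar\psi=\omega\,\theta\big((2h-P_\tau h)(y,\cdot)\big),\qquad \omega'=\bar\psi/m,$$
$$u_i=f+i\omega',\qquad f_{i,z}=f+(i/m)\psi_z\qquad(0\le i\le m).$$
For fixed $y$, the functions $u_i$ do not depend on $x$. The functions $f_{i,z}$ do not depend on $y$. By (a), the pair $u_i,\omega'$ satisfies the bounds required of $f,\omega$ at level $j+1$. All functions to which we apply Lemma 1 will have gradients with Lipschitz constant $o(1)$.

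Fix $i\ge1$, and consider the list
$$Q^*(z)=\{q\in Q(z,f_{i,z}):h(z,q)\ge0.45\}.$$
It does not depend on $y$. Property (c) applies to pairs of the smaller window with time gaps in $[S'^2,15S'^2]$, and $5T'\le T$. By Markov's inequality, $Q^*$ is therefore $(\eta_{j+1},\Lambda_{j+1})$-rigid in the smaller window, except for a set of $y$ of probability at most $e^{-\beta}$.

Let $h'$ be the function that Lemma 2 provides in the smaller window. Put
$$u_i^*=u_{i-1}+\omega'\,\theta(h'(x,\cdot))\quad\text{if }j<J-1,\qquad u_i^*=u_{i-1}\quad\text{if }j=J-1.$$
Let $u$ be any of the functions $u_i$, $u_i^*$ and, when $i=m$, $f+\psi_x$. We claim that, outside an event of probability $e^{-\beta/3}$, condition (2) holds for each of them with
$$D=u-f_{i,x'},\qquad Q=Q(x,u),\qquad Q'=Q(x',f_{i,x'}). \tag{6}$$

*Verifying (2).* The set $Q'$ is determined by $x'$. Given $x'$, the points $y$ and $x$ are distributed as the larger process after time $\tau$ and after a time at most $2\ell'^2$, respectively. We have $\sqrt\tau/S\le Cw^{-15/2}$ and $\ell'^2/S^2\le Cw^{-33}$.

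By (b), with probability at least $1-8Ne^{-\beta}$, at every $q'\in Q'$ both $(2h-P_\tau h)(y,\cdot)$ and $h(x,\cdot)$ differ from $h(x',\cdot)$ by at most $Cw^{-59/2}$ in value and $Cw^{-15/2}/T$ in gradient. Since $a\le w^{28}\ell'^2$ and $a/T\le w^7\ell'$, we conclude that
$$\bar\psi-\psi_{x'}\ \text{ and }\ \psi_x-\psi_{x'}\ \text{ have values }o(\ell'^2)\text{ and gradients }o(\ell')\text{ on }Q'. \tag{7}$$

Take $q\in Q$ and $q'\in Q'$, and put $d=|q-q'|$. There are three cases.

First, suppose $q'\notin Q^*(x')$. The estimates just obtained show that $\bar\psi$, $\psi_x$ and $\psi_{x'}$ all vanish near $q'$. So does $D$.

Second, suppose $d\ge r'$. Then (7) gives $|D(q')|\le a'+o(\ell'^2)$ and $|\nabla D(q')|\le Ca'/T'+o(\ell')$. These bounds imply (2).

Third, suppose $q'\in Q^*(x')$ and $d<r'$. For fixed $y$, the set $Q$ is a list in $x$. We may thus apply Lemma 2 in the smaller window, discarding its exceptional events. By (d), $h'(x,q)\ge0.9$. By (a) and (b), it follows that $h'(x,q')>3/4$ and $h'(x',q')>3/4$. Apply (c) to the parts of the two lists on which $h'\ge1/4$. This gives
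$$(q'-q,x'-x)\ge(1-o(1))\ell'^2.$$
Since $|x'-x|\le2\ell'$ except with probability $e^{-cn}$, we obtain $d\ge\ell'/3$.

If $j<J-1$, then $u_i^*=u_i$ near $q'$, and (2) follows from (7). If $j=J-1$, the extra term $\omega'$ has absolute value at most $\ell'^2/1000$ and gradient $o(\ell')$, so (2) holds again.

The discarded events have total probability at most $CkNe^{-\beta}\le e^{-\beta/3}$. This proves the claim.

*Comparing the outputs.* Suppose $|x-e|\le1/40$, so that $x,x'\in U$. Let $u,u'$ be two of the functions covered by the claim. Apply Lemma 1 to each of them with the data (6), obtaining $\tilde u$ and $\tilde u'$.

Both have the jets of $f_{i,x'}$ on $Q'$. Hence the value, gradient and Hessian of $g_{\tilde u}-g_{\tilde u'}$ at $x'$ are at most $2M^{-6}$ in norm. At $x$, the values of $g_{\tilde u}$ and $g_{\tilde u'}$ are within $M^{-6}$ of $g_u(x)$ and $g_{u'}(x)$. Since $M^{-6}\le\ell'^3$, Taylor's formula yields
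$$|g_u(x)-g_{u'}(x)|\le C\min(\ell'^2,M\ell'^3). \tag{8}$$

Now follow the chain
$$f=u_0,\ u_1^*,\ u_1,\ \dots,\ u_m^*,\ u_m,\ f+\psi_x.$$
If $j=J-1$, then by (8) the total change of $g$ at $x$ is at most $CmM\ell_J^3\le Ca/w$. If $j<J-1$, the induction hypothesis in the smaller window bounds the change from $u_{i-1}$ to $u_i^*$ by $\kappa_{j+1}a'$. The total change is then at most
$$m\kappa_{j+1}a'+Cm\ell'^2\le(\kappa_{j+1}+C/w^2)a.$$
The failure probability is at most $m(p_{j+1}+e^{-\beta/3})\le p_j$. This proves (5).

*The top level.* Take the window of radius $R_0=w^{-2}$ centered at $e$, and the list $Q^*(z)=\{z\}$. This list is $(1/w,wL)$-rigid, because the lower tail of the $\chi^2$ distribution bounds the probability of a lag by $e^{-n/4w^2}$.

Take $f=0$ and $\omega=-a_0b$. Here $b\in[0,1]$ is a smooth radial function about $e$, equal to $1$ for $|z-e|\le1/4$ and to $0$ for $|z-e|\ge1/2$, with first and second derivatives bounded by $C$. Note that $p_0=o(1)$ and $\kappa_0=o(1)$.

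With probability $1-o(1)$, the point $x$ satisfies (5) together with
$$|x-e|\le2R_0,\qquad \big||x|-1\big|\le CR_0^2=o(T_0),\qquad h(x,x)\ge0.9.$$
The last inequality is (d) with $Q=Q^*$. Since also $a_0=o(T_0)$, property (a) shows that $u=\psi_x$ equals $-a_0$ at $(1+a_0/2)x/|x|$. That point therefore lies in $X_u$. ∎

**Theorem 1.** *Let $n$ exceed a sufficiently large absolute constant, and let $n\le M\le\exp(n^{1/100})$. To every convex body $X$ between the balls of radii $0.9$ and $1.1$, assign a concave $C^2$ function $\hat\varphi_X$ on $\{|z|\le3\}$ such that*
$$|\hat\varphi_X-\varphi_X|\le(\ln M)^{-21},\qquad \|\nabla^2\hat\varphi_X(z)-\nabla^2\hat\varphi_X(z')\|\le M|z-z'|.$$
*Then every deterministic procedure that evaluates $\hat\varphi_X$ with error $M^{-40}$ makes more than $\exp(n/\ln^{100}M)$ calls for some $X$ and $z$.*

A *$\nu$-self-concordant barrier* for $X$ is a convex $C^3$ function $F$ on the interior of $X$ that tends to infinity at the boundary and satisfies $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\nu F''$ along every line.

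**Theorem 2.** *For the same $n$, $M$ and bodies $X$, let $F_X$ be any $M$-self-concordant barrier for $X$. Suppose a deterministic procedure evaluates $F_X$ with error $M^{-40}$ at the points of $X$ at distance at least $M^{-3}$ from the boundary. Then it makes more than $\exp(n/\ln^{100}M)$ calls for some $X$ and $z$.*

*Proof of Theorems 1 and 2.* Suppose a procedure never exceeds this number of calls. For $X=X_u$, put $\Phi_u=1-\hat\varphi_X$ in the first case. In the second case put $\Phi_u=\mu(F_X-F_X(0))$, where $\mu=M^{-2}$. For $|x-e|\le1/10$ define
$$\Psi_u(z)=\Phi_u(z)+|z-2x|^2/2,\qquad g_u(x)=\min_z\Psi_u(z),$$
and let $z_*$ be the minimizer. We show that the family $g_u$ is local and then contradict Lemma 3.

*Smoothness in the first case.* The function $\Phi_u$ is within $0.22$ of $|z|$ on its domain. The minimizer of $|z|+|z-2x|^2/2$ has norm at most $1.2$, so strong convexity gives $|z_*|\le2.2$. Consequently
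$$\nabla^2g_u=4\big(I-(I+\nabla^2\Phi_u(z_*))^{-1}\big), \tag{9}$$
and $z_*$ is 2-Lipschitz in $x$. This gives both required bounds on $\nabla^2g_u$. Since $\Phi_u$ is bounded and its Hessian is $M$-Lipschitz, we also have $\|\nabla^2\Phi_u\|\le CM$ for $|z|\le2.5$.

*Smoothness in the second case.* Formula (9) still gives $\|\nabla^2g_u\|\le4$. The function $\Psi_u/\mu$ is self-concordant jointly in $(x,z)$. The second and third derivatives of $g_u/\mu$ in a direction $p$ equal those of $\Psi_u/\mu$ in the direction $(p,z_*'(x)p)$. Hence $\|\nabla^3g_u\|\le16\mu^{-1/2}=16M$.

We need four standard properties of a $\nu$-self-concordant barrier $^{(2,6)}$. Write $\|p\|_z^2=(\nabla^2F(z)p,p)$. For interior points $z,z+p$, for $z'\in X$ and for $0\le s<1$,
$$(\nabla F(z),z'-z)\le\nu,\qquad (\nabla F(z+p)-\nabla F(z),p)\ge\frac{\|p\|_z^2}{1+\|p\|_z},$$
$$F(z+s(z'-z))\le F(z)-\nu\ln(1-s).$$
Finally, $\|p\|_z\le1/2$ implies that $z+p$ is interior and $\nabla^2F(z+p)\preceq4\nabla^2F(z)$.

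The first two properties, with $p=(z'-z_*)/2$, give
$$\|z'-z_*\|_{z_*}\le C(M+|\nabla F(z_*)|)\le CM^2\qquad(z'\in X).$$
Since $X$ contains the ball of radius $0.9$, it follows that $\|p\|_{z_*}\le CM^2|p|$ for all $p$. Thus, in both cases,
$$\Psi_u\text{ is defined and }\|\nabla^2\Psi_u\|\le CM^2\text{ on the ball }|z-z_*|\le cM^{-2}. \tag{10}$$

*Dependence on few jets.* Take the cubic grid of mesh $\Delta=M^{-20}$ in the domain of $\Phi_u$. In the second case, keep only the points with
$$|z|^2/2+u(z)\le1/2-2M^{-3}.$$
This inequality guarantees distance at least $M^{-3}$ from the boundary. Let $\hat z$ be the first grid point, in a fixed order, at which the value of $\Psi_u$ computed by the procedure is least.

By (10) and strong convexity, $|\hat z-z_*|^2\le CM^3\Delta^2$. With $e_1,\dots,e_n$ the coordinate vectors, the $2n+1$ points $\hat z$, $\hat z\pm\Delta e_i$ therefore belong to the retained grid. At each of them $0\le\Psi_u-g_u(x)\le CM^5\Delta^2$.

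Collect these points, together with all points whose jets determine the runs of the procedure at them and at $0$. Suppose $\tilde u\in\mathcal U$ has the jets of $u$ on this collection. The runs are then unchanged, so $|\Psi_{\tilde u}-\Psi_u|\le2\Delta^2$ at the $2n+1$ points. Convexity gives $|\partial_i\Psi_{\tilde u}(\hat z)|\le CM^5\Delta$, and strong convexity then gives
$$|g_{\tilde u}(x)-g_u(x)|\le CM^{11}\Delta^2\le M^{-27}.$$

For $x\in U$, let $Q(x,u)$ be the union of these collections for the points $x+M^{-9}(e_i+e_j)$, where $0\le i,j\le n$ and $e_0=0$. Finite differences show that agreement of jets on $Q(x,u)$ makes the values, gradients and Hessians at $x$ agree to within $CM^{-7}$. The set $Q(x,u)$ is Borel in $(x,u)$ and has at most $Cn^3\exp(n/\ln^{100}M)\le N$ points. The family is therefore local.

*The contradiction.* Take $x$ and $u$ from Lemma 3, and recall that $a_0=w^{-20}/100$ and that $X_0$ is the unit ball.

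In the first case, put $\delta=(\ln M)^{-21}=o(a_0)$. We have $g_0(x)\ge2|x|-1/2-\delta$. The trial point $z=(2|x|-1)x/|x|$ gives $g_u(x)\le2|x|-1/2-a_0/4+\delta$.

In the second case, the first barrier property gives $F(z)\ge F(0)-2M$ on the interior of $X$. The third gives $F((1-\mu)z)\le F(0)+M\ln(1/\mu)$ for $z\in X$. Hence, uniformly over $\mathcal U$,
$$g_u(x)=\tfrac12\operatorname{dist}(2x,X_u)^2+O(w/M).$$
The distance equals $2|x|-1$ for $X_0$, and is at most $2|x|-1-a_0/2$ for our $X_u$.

In both cases $g_0(x)-g_u(x)\ge a_0/5$, contrary to Lemma 3. ∎

For $M=n^A$ with fixed $A\ge2$, the theorems give $\exp(n/\ln^{O(1)}n)$ calls. Three known constructions show how little room this leaves.

First, convolve $\varphi_X$ with a Gaussian of covariance $\delta^2I/(4n)$. The result is concave, lies within $\delta$ of $\varphi_X$, and has a Hessian with Lipschitz constant $Cn/\delta^2\le M$. It can be evaluated to the required error from $\exp(O(n\ln n))$ rays whose directions form a fine net. The exponent in Theorem 1 is thus optimal up to a power of $\ln n$.

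Second, random sampling evaluates the same convolution with polynomially many rays and high probability. Likewise, the universal barrier $^{(2)}$ has parameter $n$ $^{(7)}$ and is the logarithm of a volume, so it can be evaluated by the randomized algorithm of $^{(8)}$. The entropic barrier $^{(9)}$ is also accessible by sampling $^{(10)}$. By our theorems, no other choice of smoothing or barrier removes the need for randomness.

Third, if only a Lipschitz gradient is wanted, the Moreau envelope of the Minkowski functional serves. The ellipsoid method $^{(11)}$ evaluates it deterministically with polynomially many calls. The difficulty begins with the second derivative.

The supporting hyperplane method of Kaplan and Veinott $^{(1,12)}$, like its interpretation through the Minkowski functional $^{(13)}$, uses first derivatives only, and for it the description of $X$ does not matter. Theorems 1 and 2 show that this independence cannot be extended efficiently and deterministically to Newton methods built on a fixed smooth function. They do not concern sets with explicit descriptions, or methods that change their function as cuts accumulate.

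The closest earlier lower bounds deal with nonconvex Lipschitz functions. Kornowski and Shamir $^{(14)}$ showed that efficient smoothing has a dimension-dependent smoothness constant. Jordan et al. $^{(15)}$ excluded dimension-free deterministic smoothing that introduces no false approximate stationary points, and Kornowski $^{(16)}$ made that bound exponential. The last two results follow from the hardness of finding stationary points. Optimization over our bodies takes a single call, so that route is unavailable. The bound of Bárány and Füredi $^{(17)}$ obstructs deterministic computation of volumes, whereas here the procedure may choose any admissible function. The separate treatment of calls that are likely to recur, in Lemma 2(d), is borrowed from the heavy-query argument of Impagliazzo and Rudich $^{(18)}$.
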